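\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Q}{\mathbb Q_+}
\newcommand{\E}{\mathbf E}
\newcommand{\One}{\mathbf 1}
\newcommand{\D}{\mathrm d}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Behavior Stopping Times and Finite Memory\\ in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In discrete time every randomized stopping time is equivalent to a behavior stopping time. We determine when this remains true in continuous time, for a player whose randomization device is independent of the state of the world. For such a player, stopping at the rate of Brownian local time is impossible with any finite memory of past lotteries, while countable memory always suffices. For predictable randomized stopping times we find the exact number of memory states needed. We also exhibit a zero-sum stopping game with bounded continuous payoffs that has an equilibrium in mixed stopping times and none with finite memory.
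\end{abstract}

\section{Introduction}

A player in a stopping game often has to randomize. She may specify the distribution of her stopping time in each state of the world (a randomized stopping time), draw a pure stopping time before the game starts (a mixed stopping time), or hold a new lottery in each period (a behavior stopping time). Solan, Tsirelson, and Vieille (2012) proved that in discrete time the three notions are equivalent, for every filtration. This is a version of the theorem of Kuhn (1953) and Aumann (1964). It says in particular that the player need not remember the outcomes of her past lotteries. Shmaya and Solan (2014) proved the equivalence of randomized and mixed stopping times in continuous time. They did not treat behavior stopping times.

Independent coin tosses at all instants raise familiar problems of measurability, but there are other sources of fresh randomness. A Poisson process, for example, lets the player stop with any adapted intensity without remembering anything. Recent work on stopping games also uses strategies that have no intensity, in which a player stops at the rate of the local time of a diffusion; see D\'ecamps, Gensbittel, and Mariotti (2024) and Christensen and Lindensj\"o (2024). Such a strategy is usually carried out by drawing an exponential threshold at time $0$ and storing it. Since the exponential distribution is memoryless, one may expect that a suitable device would make the storage unnecessary.

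In this paper we show that no device does, and we measure how much has to be stored. We allow every device that is independent of the state of the world and runs in calendar time. The player keeps all her information about the state of the world; only her memory of the device is counted. The results are as follows.
\begin{itemize}
\item A randomized stopping time is equivalent to a behavior stopping time if and only if, before stopping becomes certain, its conditional distribution given the state is a.s.\ absolutely continuous with respect to its unconditional distribution. Consequently, the three notions are equivalent on a Borel set of times, for all filtrations, exactly when that set is countable.
\item With finitely many memory states, the nonatomic part of the conditional distribution must still be absolutely continuous in this sense. This excludes local time. With $k$ states, the atoms that move with the state of the world must moreover disappear after $k-1$ one-sided Cantor--Bendixson derivations.
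\item These two conditions are also sufficient for $k$ states when the randomized stopping time is predictable, as is always the case in a Brownian filtration. For $k\ge2$ predictability cannot be dropped. Countably many states suffice without any assumption.
\end{itemize}
We also give a zero-sum game with bounded continuous payoffs that has an equilibrium in mixed stopping times but none with finite memory. A variant with discontinuous payoffs has no value in behavior stopping times.

Our devices are a weak form of the continuous products of probability spaces studied by Tsirelson (2004). The idea of defining behavior strategies by an independence requirement goes back to Aumann (1964). Kuhn's theorem under memory constraints has been studied in discrete time by Cristau, David, and Horn (2010) and Main and Randour (2024). There the memory must also hold the history of play, whereas here the history is free and the obstruction comes from continuous time alone.

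The rest of the paper proceeds as follows. Section \ref{sec:atoms} introduces the conditions that govern memory, which do not involve a filtration. In Section \ref{sec:model} we define stopping rules with memory and state the main theorem, whose proof occupies Section \ref{sec:proof}. Section \ref{sec:local} applies it to general time sets and to local times, and Section \ref{sec:games} to stopping games.

\section{Random Times and Their Atoms}\label{sec:atoms}

We fix a complete probability space $(\Om,\F,P)$ and an enumeration $q_1,q_2,\dots$ of the set $\Q$ of nonnegative rationals.

A \emph{kernel} is a measurable family $\rho=(\rho_\om)_{\om\in\Om}$ of probability measures on $[0,\infty]$. If $(R,\G,\la)$ is another probability space and $\tau:R\times\Om\to[0,\infty]$ is jointly measurable, then the distributions of the sections $\tau(\cdot,\om)$ form the \emph{kernel of $\tau$}. Two such random times have a.s.\ the same kernel if and only if they have the same joint distribution with $\om$. This joint distribution is the detailed distribution of Solan, Tsirelson, and Vieille (2012).

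Given a kernel $\rho$, let $\rho^c_\om$ be the nonatomic part of $\rho_\om$, and set
\[
m:=\int\rho_\om\,P(\D\om),\qquad S_t(\om):=\rho_\om((t,\infty]),\qquad \zeta:=\inf\{t\ge0: S_t=0\},
\]
with $\inf\emptyset=\infty$. The set of \emph{moving atoms} is
\[
A(\om):=\{t<\zeta(\om):\rho_\om(\{t\})>0,\ m(\{t\})=0\}.
\]
For $E\subset[0,\infty)$ define the left Cantor--Bendixson derivatives by $E^{(0)}:=E$ and
\[
E^{(j+1)}:=\{t\in E^{(j)}: E^{(j)}\cap(t-\ep,t)\ne\emptyset\text{ for every }\ep>0\}.
\]

\begin{definition}
Let $k\ge1$ be an integer. The kernel $\rho$ satisfies \emph{Condition $(C_k)$} if for almost every $\om$,
\[
\rho^c_\om\ll m\qquad\text{and}\qquad A^{(k-1)}(\om)=\emptyset .
\]
\end{definition}

Condition $(C_1)$ says that the restriction of $\rho_\om$ to $[0,\zeta(\om))$ is a.s.\ absolutely continuous with respect to $m$. The next lemma shows that no other dominating measure does better than $m$.

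\begin{lemma}\label{lem:m}
Let $m'$ be a $\sigma$-finite measure on $[0,\infty]$. For almost every $\om$, every $m$-null Borel set is the union of a $\rho_\om$-null Borel set and an $m'$-null Borel set. In particular, almost surely $A(\om)$ contains no atom of $m'$, and $\rho_\om^c\ll m'$ implies $\rho^c_\om\ll m$.
\end{lemma}

\begin{proof}
By the Lebesgue decomposition there is an $m$-null Borel set $Z_0$ outside which $m'\ll m$. Almost surely $\rho_\om(Z_0)=0$. An $m$-null set $Z$ is the union of $Z\cap Z_0$ and $Z\setminus Z_0$.
\end{proof}

Taking $m'$ to be the counting measure on $\Q$, we see that $A$ a.s.\ contains no rational number.

\section{Random Stopping Times}\label{sec:model}

Let $(\F_t)_{t\ge0}$ be a complete and right-continuous filtration on $(\Om,\F,P)$.

\subsection{Randomized Stopping Times}

\begin{definition}
A \emph{randomized stopping time} is a kernel $\rho$ whose survival process $S$ is adapted. It is \emph{predictable} if $S$ is predictable.
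\end{definition}

Every randomized stopping time is the kernel of a mixed stopping time: draw $r$ uniformly from $(0,1)$ and stop at $\inf\{t:S_t\le r\}$ (see Shmaya and Solan, 2014). This requires the player to store a real number. In the completed filtration of a Brownian motion all optional processes are predictable (Revuz and Yor, 1999, Chapter V), and hence so are all randomized stopping times.

\subsection{Behavior Stopping Times and Memory}

\begin{definition}
A \emph{device} consists of a probability space $(R,\G,\la)$, an increasing family $(\G_t)_{t\ge0}$ of sub-$\sigma$-algebras of $\G$, and, for all $0\le s<t$, a $\sigma$-algebra $\G_{s,t}\subset\G_t$ that is independent of $\G_s$.
\end{definition}

Here $\G_t$ is what the device has displayed by time $t$, and $\G_{s,t}$ is the fresh randomness that it supplies during $(s,t]$. Examples are independent lotteries indexed by any set of times, Poisson processes, white noise, and the nonclassical noises of Tsirelson (2004). We assume neither stationarity nor separability. We work on $R\times\Om$ with the measure $\la\otimes P$, so the device is independent of the state of the world. This is essential to our results: it excludes, for instance, a Poisson process whose clock is itself a local time of the state.

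\begin{definition}\label{def:rule}
Let $K$ be a finite or countable set of \emph{memory states}, and let $\partial\notin K$. A \emph{stopping rule with memory $K$} consists of a device and jointly measurable maps $\tau:R\times\Om\to[0,\infty]$ and $M_t:R\times\Om\to K\cup\{\partial\}$, $t\ge0$, such that
\begin{enumerate}
\item[(i)] $\{M_t=\partial\}=\{\tau\le t\}$ for every $t$;
\item[(ii)] $M_0$ is $(\G_0\otimes\F_0)$-measurable;
\item[(iii)] for all $s<t$, $M_t$ is measurable with respect to $\sigma(M_s)\vee(\G_{s,t}\otimes\F_t)$.
\end{enumerate}
Each requirement is understood up to a null set, which may depend on $s$ and $t$. A \emph{behavior stopping time} is a stopping rule with one memory state.
\end{definition}

Thus, to continue from time $s$ the player needs only $M_s$, fresh randomness, and her information about $\om$. With one memory state she knows nothing about her past lotteries, except that she has not stopped. A pure stopping time is a behavior stopping time. So is the discrete-time rule $\min\{n:r_n\le\beta_n\}$, where the $r_n$ are independent uniform variables, $(\beta_n)$ is adapted, and $\G_{s,t}=\sigma(r_n:s<n\le t)$.

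\subsection{The Memory Needed for Equivalence}

A stopping rule is \emph{equivalent} to a randomized stopping time $\rho$ if the kernel of $\tau$ is a.s.\ equal to $\rho$. The device may be chosen according to $\rho$.

\begin{theorem}\label{th:main}
Let $\rho$ be a randomized stopping time and let $k\ge1$ be an integer.
\begin{enumerate}
\item[(a)] If $\rho$ is equivalent to a stopping rule with $k$ memory states, then it satisfies $(C_k)$.
\item[(b)] If $\rho$ satisfies $(C_1)$, then it is equivalent to a behavior stopping time.
\item[(c)] If $\rho$ is predictable and satisfies $(C_k)$, then it is equivalent to a stopping rule with $k$ memory states.
\item[(d)] In all cases $\rho$ is equivalent to a stopping rule with countable memory.
\end{enumerate}
\end{theorem}

Condition $(C_k)$ does not involve the filtration. The lower bound (a) therefore applies even to a player who is told $\om$ at time $0$.

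\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

Besides basic martingale theory, we use the following facts about complete right-continuous filtrations (Jacod and Shiryaev, 2003, Chapter I, Sections 1--3).
\begin{enumerate}
\item[(F1)] The jumps of an adapted c\`adl\`ag process occur at countably many stopping times. The d\'ebut of an optional set is a stopping time.
\item[(F2)] A time $T>0$ with predictable graph is a.s.\ the limit of a nondecreasing sequence of finite stopping times $\theta_n<T$. For every such sequence and every predictable process $x$, the variable $x_T\One_{\{T<\infty\}}$ is measurable with respect to $\bigvee_n\F_{\theta_n}$.
\item[(F3)] If one continuous adapted increasing process is a.s.\ absolutely continuous with respect to another, then it has an optional density.
\end{enumerate}

\subsection{The Lower Bound}\label{sec:lower}

The idea is that a device can surprise the player only at countably many times, which do not depend on $\om$. A stop at any other time can be forecast shortly before it occurs, and incompatible forecasts need distinct memory states.

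Fix a rule with $k$ memory states and kernel $\rho$. By (ii) and (iii), for $q\in\Q$ the variable $M_q$ is a.s.\ equal to a $(\G_q\otimes\F)$-measurable one. Every set in a product $\sigma$-algebra is generated by countably many rectangles, so here $\G_q$ can be replaced by a countably generated $\mathcal C_q\subset\G_q$. Let $(\Hc_t)$ be the complete right-continuous augmentation of the filtration $\sigma(\mathcal C_q:q\le t)$ on $R$. Then $L_2(\Hc_\infty)$ is separable, and $\Hc_s\subset\G_q$ up to null sets whenever $s<q$.

By Fubini's theorem, for almost every $\om$ the $\om$-sections satisfy the following, up to $\la$-null sets, for all $q<t$ in $\Q$: the variable $M_q$ is $\mathcal C_q$-measurable, $\{M_q=\partial\}=\{\tau\le q\}$, and $M_t$ is $(\sigma(M_q)\vee\G_{q,t})$-measurable. We fix such an $\om$, for which also $\tau(\cdot,\om)$ has distribution $\rho_\om$, and write $\tau$ and $M_q$ for the sections. Then $\tau$ is an $(\Hc_t)$-stopping time.

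Say that a Borel set $E\subset[0,\infty]$ is \emph{forecast at time $s$} if there is $C\in\Hc_s$ with
\[
\la(C\cap\{\tau\in E\})>\tfrac12\la(C).
\]
A set that is forecast at $s$ is forecast at all later times.

\begin{lemma}\label{lem:count}
If $s<u$, then at most $k$ disjoint subsets of $[u,\infty]$ are forecast at time $s$.
\end{lemma}

\begin{proof}
Choose a rational $q\in(s,u)$. For $i\in K$ and rational $t>q$, the event $\{\tau>t\}$ coincides on $\{M_q=i\}$ with an event of $\G_{q,t}$, which is independent of $\G_q$. Hence on $\{M_q=i\}$ the conditional distribution of $\tau$ given $\G_q$ is a constant probability measure $\nu_i$. For $C\in\Hc_s$ and $E\subset[u,\infty]$ we obtain
\[
\la(C\cap\{\tau\in E\})=\sum_{i\in K}\la(C\cap\{M_q=i\})\,\nu_i(E).
\]
If $E$ is forecast at $s$, then $\nu_i(E)>\frac12$ for some $i$. Disjoint sets require distinct values of $i$.
\end{proof}

The next lemma rests on the classical observation that, in a separable filtration, one sequence of stopping times carries the jumps of all martingales.

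\begin{lemma}\label{lem:announce}
There is a finite measure $m'$ on $[0,\infty]$, depending only on $(\Hc_t)$, with the following property. Let $a\ge0$, let $Z\subset(a,\infty)$ be an $m'$-null Borel set, and let $\sigma$ be an $(\Hc_t)$-stopping time. If $W\in\Hc_\sigma$ has positive probability and $\sigma\in Z$ on $W$, then there are $s>a$ and $C\in\Hc_s$ such that
\[
C\subset\{\sigma>s\}\qquad\text{and}\qquad\la(C\cap W)>\tfrac34\la(C).
\]
\end{lemma}

\begin{proof}
Take a dense sequence in $L_2(\Hc_\infty)$ and the c\`adl\`ag martingales that it closes. By (F1) their jumps occur at stopping times $\sigma_1,\sigma_2,\dots$. Set $m'(E):=\sum_l2^{-l}\la(\sigma_l\in E)$. By Doob's inequality every bounded c\`adl\`ag martingale is a.s.\ a uniform limit of a sequence of these martingales, so it jumps only at the times $\sigma_l$.

Almost surely no $\sigma_l$ lies in $Z$. The martingale $Y_t:=\la(W\mid\Hc_t)$ is therefore a.s.\ continuous at every point of $Z$. On $W$ we have $Y_\sigma=1$, and hence $Y_s>\frac34$ for some rational $s\in(a,\sigma)$. Thus for some fixed rational $s>a$ the event $C:=\{\sigma>s,\ Y_s>\frac34\}$ has positive probability, and it has the required properties.
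\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
We may assume that the conclusion of Lemma \ref{lem:m} holds at $\om$ for this measure $m'$, and that $0\notin A(\om)$.

Suppose first that $\rho_\om^c$ is not absolutely continuous with respect to $m$. By Lemma \ref{lem:m} there is an $m'$-null Borel set $Z\subset(0,\infty)$ that contains no atom of $\rho_\om$ and satisfies $\rho_\om(Z)>0$. We claim that whenever $\rho_\om(Z\cap(a,b))>0$, there are $a<a'<b'<b$ such that
\begin{equation}\label{eq:step}
\rho_\om(Z\cap(a',b'))>0\qquad\text{and}\qquad[b',b)\text{ is forecast at time }a'.
\end{equation}
Apply Lemma \ref{lem:announce} to the set $Z\cap(a,b)$, with $\sigma=\tau$ and $W=\{\tau\in Z\cap(a,b)\}$, and put $a':=s$. The measure $E\mapsto\la(C\cap W\cap\{\tau\in E\})$ is nonatomic, is carried by $Z\cap(a',b)$, and has total mass greater than $\frac34\la(C)$. Choose $b'$ so that $(a',b')$ has mass $\frac14\la(C)$. This gives \eqref{eq:step}.

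Starting from $(a_0,b_0)=(0,\infty)$, apply the claim $k+1$ times to obtain nested intervals $(a_j,b_j)$. The sets $[b_j,b_{j-1})$, $1\le j\le k+1$, are disjoint subsets of $[b_{k+1},\infty]$, and all are forecast at $a_{k+1}<b_{k+1}$. This contradicts Lemma \ref{lem:count}.

We turn to the atoms. If $t\in A(\om)$, then $m'(\{t\})=0$, and both $\{\tau=t\}$ and $\{\tau>t\}$ have positive probability. By Lemma \ref{lem:announce} with $\sigma\equiv t$, both $\{t\}$ and $(t,\infty]$ are forecast at some time before $t$.

Suppose that $t_1\in A^{(k-1)}(\om)$. Choose $s_1<t_1$ at which $\{t_1\}$ and $(t_1,\infty]$ are forecast. For $j=2,\dots,k$ choose successively $t_j\in A^{(k-j)}(\om)\cap(s_{j-1},t_{j-1})$ and a time $s_j\in[s_{j-1},t_j)$ at which $\{t_j\}$ is forecast. The $k+1$ sets $(t_1,\infty],\{t_1\},\dots,\{t_k\}$ lie in $[t_k,\infty]$ and are forecast at $s_k<t_k$. This again contradicts Lemma \ref{lem:count}.
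\end{proof}

\subsection{One Memory State}

For $t<\zeta$ put
\[
\Lambda_t:=\int_0^t\frac{\rho^c(\D u)}{S_u},\qquad\beta_t:=\frac{\rho(\{t\})}{\rho([t,\infty])},\qquad V_t:=\prod_{u\in A,\,u\le t}(1-\beta_u).
\]
Separating the continuous part of $\log S$ from its jumps gives
\begin{equation}\label{eq:product}
S_t=e^{-\Lambda_t}\prod_{u\le t}(1-\beta_u),\qquad\forall t<\zeta.
\end{equation}
We will treat the factors of \eqref{eq:product} separately. This is possible because the minimum of two rules with memories $K$ and $K'$, run on the product of their devices, is a rule with memory $K\times K'$. Its survival process is the product of the two survival processes.

The first construction is the usual thinning of a Poisson process.

\begin{lemma}\label{lem:poisson}
If $\rho^c_\om\ll m$ a.s., then there is a behavior stopping time whose survival process equals $S/V$ on $[0,\zeta)$ and vanishes from $\zeta$ on.
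\end{lemma}

\begin{proof}
By (F3), $\rho^c$ has an optional density $g$ with respect to the nonatomic part of $m$. For $t<\zeta$ set $h_t:=g_t/S_t$ if $m(\{t\})=0$, and $h_t:=-\log(1-\beta_t)/m(\{t\})$ otherwise. By \eqref{eq:product}, $\int_{[0,t]}h\,\D m=-\log(S_t/V_t)<\infty$ for $t<\zeta$.

The device is a Poisson point process on $[0,\infty)\times(0,\infty)$ whose intensity is the product of $m$ and Lebesgue measure. The $\sigma$-algebras $\G_t$ and $\G_{s,t}$ are generated by its points with first coordinate in $[0,t]$ and in $(s,t]$. Call a point $(u,y)$ accepted if $u<\zeta$ and $y<h_u$. Stop at the time of the first accepted point, or at $\zeta$ if there is none. The survival process is as claimed. Moreover, $\tau>t$ if and only if $\tau>s$, $\zeta>t$, and no point is accepted during $(s,t]$. This gives (iii), and (ii) is similar.
\end{proof}

Under $(C_1)$ we have $V=1$, so Lemma \ref{lem:poisson} proves part (b).

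\subsection{Finitely Many Memory States}

Let $\rho$ be predictable and satisfy $(C_k)$, with $k\ge2$. After a change on a null set, $A^{(k-1)}$ and $A\cap\Q$ are empty for every $\om$. Define $x_t:=V_{t-}\beta_t$ for $t\in A$ and $x_t:=0$ otherwise. The process $x$ and the set $A=\{x>0\}$ are predictable, and
\[
V_t=1-\sum_{u\le t}x_u>0,\qquad\forall t<\zeta.
\]
In view of Lemma \ref{lem:poisson}, it suffices to find a rule with $k$ memory states that, given $\om$, stops at each $u\in A$ with probability $x_u$ and otherwise never stops.

The rule has an idle state and one state for each \emph{level} $j=0,\dots,k-2$. State $j$ prepares for the next point of $A_j:=A^{(j)}\setminus A^{(j+1)}$. We first prescribe the probability $p^j_t$ of being in state $j$ at time $t$. The difficulty is that this probability has to be built up before the position and size of the atom are known.

\begin{lemma}\label{lem:reserve}
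The sets $A_j$ are predictable. There are nonnegative right-continuous adapted processes $p^0,\dots,p^{k-2}$ on $[0,\zeta)$, with $p^j_{0-}:=0$, such that almost surely, on every compact subinterval of $[0,\zeta)$:
\begin{enumerate}
\item[(P1)] the jumps of $p^j$ are absolutely summable, and $p^j$ is the sum of its jumps;
\item[(P2)] $p^j$ jumps to a positive value only at rational times, and only finitely many of these jumps are downward;
\item[(P3)] $p^j_{t-}=x_t$ and $p^j_t=0$ for every $t\in A_j$;
\item[(P4)] $v:=V-\sum_jp^j$ is bounded below by a positive number.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: one interval for each atom.} Suppose that $A^{(j)}$ is predictable, and let $D_q:=\inf\{t>q:t\in A^{(j)}\}$ for $q\in\Q$. These are stopping times, and
\[
A_j=A^{(j)}\cap\bigcup_{q\in\Q}(q,D_q].
\]
By induction all the sets $A_j$ and $A^{(j)}$ are predictable.

Two intervals $(q,D_q]$ that intersect have the same right endpoint. Hence, for each pair $\al=(j,i)$, the predictable set
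\[
I_\al:=(q_i,D_{q_i}]\setminus\bigcup_{l<i}(q_l,D_{q_l}]
\]
has the form $(q_i,e_\al]$ for a stopping time $e_\al\ge q_i$. For a fixed level $j$ these intervals are disjoint, and their interiors miss $A^{(j)}$. The set $I_\al\cap A^{(j)}$ is the graph of a predictable time $T_\al$, which equals $e_\al$ when it is finite. The finite values of the times $T_\al$ of level $j$ list $A_j$ without repetition. Put $X_\al:=x_{T_\al}\One_{\{T_\al<\infty\}}$, so that $\sum_\al X_\al\le1$.

\emph{Step 2: guessing the size of the atom.} Fix $\al=(j,i)$ and let $(\theta_n)$ announce $T_\al$ as in (F2). We may take the $\theta_n$ rational-valued. Indeed, round $\theta_n$ up to a point $\theta_n'$ of a dyadic grid so fine that $P(\theta'_n\ge T_\al)\le2^{-n}$, and replace $\theta_n$ by $\inf_{l\ge n}\theta_l'$. Almost surely this infimum is attained and is smaller than $T_\al$.

By (F2), $Y_n:=\E[X_\al\mid\F_{\theta_n}]$ converges to $X_\al$. Let $\delta_n:=2^{-n}\ep_\al$, where the numbers $\ep_\al>0$ have a finite sum. Passing to a subsequence, assume that $P(|Y_n-X_\al|>\delta_n)\le\delta_n$. The \emph{guess} $(\al,n)$ has the value $z_{\al,n}:=(Y_n-3\delta_n)^+$. Its \emph{lifetime} is the interval $[\theta_n,\theta_{n+1}\wedge e_\al)$ if $\theta_n>q_i$, and is empty otherwise. The lifetimes lie in the interior of $I_\al$, so all lifetimes of a given level are disjoint.

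Call the guess \emph{accurate} if $|Y_n-X_\al|\le\delta_n$. In that case
\[
(X_\al-4\delta_n)^+\le z_{\al,n}\le(X_\al-2\delta_n)^+ .
\]
Thus the values of the accurate guesses for $\al$ are nondecreasing in $n$ and at most $X_\al$. By the Borel--Cantelli lemma, a.s.\ only finitely many of all the guesses $(\al,n)$ are inaccurate. In particular $z_{\al,n}\to X_\al$ for every $\al$.

Let $y^j_t$ be the value of the guess of level $j$ that is alive at $t$, or $0$ if there is none. We claim that $y^j$ is right-continuous and satisfies (P1)--(P3), \emph{even if finitely many lifetimes are deleted or are cut short} from $[a,b)$ to $[a,b')$.

For each $\al$, the guesses contribute a right-continuous step function of finite variation, whose steps can accumulate only at $T_\al$. For all but finitely many $\al$ this variation is at most $2X_\al$. This gives right-continuity and (P1). A jump to a positive value occurs only at the start of a lifetime, which is rational. If it is downward, then it separates two guesses for the same $\al$, one of which is inaccurate. This gives (P2). Finally, no lifetime of level $j$ contains a point of $A_j$. If $T_\al<\infty$, then the unaltered lifetimes cover a left neighborhood of $T_\al$, and $z_{\al,n}\to X_\al$. This gives (P3).

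\emph{Step 3: discarding guesses.} Inaccurate guesses may claim more probability than is available, so that (P4) fails. Number all the guesses $1,2,\dots$ in a deterministic way. Let $y^{j,N}$ be the process obtained by deleting the first $N$ guesses, and let $v^N:=V-\sum_jy^{j,N}$. For $t<\zeta$ define
\[
N(t):=\min\Bigl\{N\ge1:\ \inf_{s\le t}v^N_s>1/N\Bigr\}.
\]
This number is finite. To see this, let $F$ consist of the $k-1$ points $u\in A\cap(t,\zeta)$ with the largest values $x_u$, or of all these points if there are fewer. When $N$ is large all the remaining guesses are accurate. Then $\sum_jy^{j,N}_s$ is at most the sum of $x_u$ over some set of at most $k-1$ points $u>s$. Hence for all $s\le t$,
\[
v^N_s\ \ge\ V_t-\sum_{u\in F}x_u\ \ge\ V_{\max(F\cup\{t\})}\ >\ 0 .
\]

The process $N(\cdot)$ is adapted and nondecreasing, and it is right-continuous because each $v^N$ is. Set $p^j_t:=y_t^{j,N(t)}$. On $[0,t]$ this deletes or cuts short at most $N(t)$ lifetimes, so (P1)--(P3) hold. Moreover $v_s>1/N(t)$ for $s\le t$, which is (P4).
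\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(c)]
Fix $\om$ for which (P1)--(P4) hold, and consider times before $\zeta$. We regard a downward jump of $p^j$ as emptying state $j$ and then refilling it. The inflow into state $j$ is accordingly
\[
c^j_t:=\begin{cases}p^j_t&\text{if }p^j_t<p^j_{t-},\\ p^j_t-p^j_{t-}&\text{otherwise,}\end{cases}
\qquad c_t:=\sum_jc^j_t .
\]
By (P1) and (P2), the inflows vanish outside $\Q$ and are summable on compact subintervals of $[0,\zeta)$.

When $c^j_q>0$, let $d^j(q)$ be the time of the first downward jump of $p^j$ after $q$, or $\infty$ if there is none. This is well defined. Indeed, $p^j$ stays positive as long as it has no downward jump, and by (P2) a time at which $p^j$ is positive is not a limit from the right of downward jumps. We have
\begin{equation}\label{eq:balance}
p^j_t=\sum_{q:\ q\le t<d^j(q)}c^j_q,\qquad\text{and}\qquad x_u=\sum_{q:\ d^j(q)=u}c^j_q\quad\forall u\in A_j .
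\end{equation}
For the first identity let $g$ be the supremum of the times of downward jumps in $[0,t]$, or $0$ if there are none. The sum runs over $q\in[g,t]$, so by (P1) it suffices to check that $p^j_g=c^j_g$. This holds by definition if $p^j$ jumps downward at $g$. Otherwise $g=0$ or, by (P2), $g$ is a limit from the left of jumps to $0$. In both cases $p^j_{g-}=0$, and again $p^j_g=c^j_g$. The second identity follows from the first by letting $t\uparrow u$ and using (P3).

The device consists of independent uniform variables $r_q$, $q\in\Q$, with $r_q$ displayed at time $q$. The player starts idle. If she is idle at a rational time $q$, she uses $r_q$ to enter state $j$ with probability $c^j_q/(v_q+c_q)$. She leaves state $j$ at the next downward jump of $p^j$. If that time belongs to $A_j$, she stops. Otherwise she becomes idle, and takes part in the lottery of that time if there is one. From $\zeta$ on, a player who has not stopped is idle forever.

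By (P4) and the Borel--Cantelli lemma, a.s.\ only finitely many of the lotteries in a compact subinterval of $[0,\zeta)$ call for a move. The procedure is therefore well defined. The state at time $t$ is computed from the state at time $s$, the variables $r_q$ with $s<q\le t$, and $\F_t$-measurable data. We thus have a rule with $k$ memory states.

It remains to find its kernel. Write the probability of being idle when the lottery of time $q$ is held as $w_q(v_q+c_q)$. The probability of entering state $j$ at $q$ is then $w_qc^j_q$. For rational $t<\zeta$ let $O_t$ be the set of pairs $(j,q)$ with $q<t$ and $c^j_q>0$ such that $d^j(q)>t$ or $d^j(q)\in A_j$. The player misses the lottery of time $t$ if and only if she entered state $j$ at time $q$ for some $(j,q)\in O_t$, and these events are disjoint. Together with \eqref{eq:balance} this gives
\[
w_t(v_t+c_t)=1-\sum_{(j,q)\in O_t}w_qc^j_q,\qquad v_t+c_t=1-\sum_{(j,q)\in O_t}c^j_q .
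\]
Fix $t_0<\zeta$, and let $\eta>0$ be a lower bound for $v$ on $[0,t_0]$. For rational $t\le t_0$ we have $w_t\le1/\eta$ and
\[
|w_t-1|\le\eta^{-1}\sum_{q<t}c_q\,|w_q-1| .
\]
Iterating this inequality $n$ times bounds $|w_t-1|$ by a constant multiple of $(\eta^{-1}\sum_{q\le t_0}c_q)^n/n!$. Hence $w\equiv1$. By \eqref{eq:balance} the player stops at each $u\in A$ with probability $x_u$, as required.
\end{proof}

\subsection{Countably Many Memory States}

For $a<t$ let $q(a,t)$ be the first term of the sequence $q_1,q_2,\dots$ that lies in $(a,t]$. Then
\begin{equation}\label{eq:first}
q(a,t)=q(a,s)\quad\text{or}\quad q(a,t)\in(s,t],\qquad\forall a<s<t.
\end{equation}
Thus the player can keep at hand one lottery from the interval $(a,t]$, however short it is, while storing only one outcome at a time.

\medskip

\begin{proof}[Proof of Theorem \ref{th:main}(d)]
We construct a rule with countable memory for each of the two factors in \eqref{eq:product}. The minimum of these two rules and $\zeta$ is then equivalent to $\rho$.

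\emph{The jumps.} Say that $u<\zeta$ is of \emph{class} $l\ge1$ if $2^{-l}\le\beta_u<2^{1-l}$. The $\beta_u$ are summable on compact subintervals of $[0,\zeta)$, so each class is finite there. At each $q\in\Q$ the device displays independent variables $\xi_{q,l}$, $l\ge1$, where $\xi_{q,l}$ equals $i$ with probability $2^{-i}$ for $i\ge l$, and equals $0$ otherwise.

To a time $u>0$ of class $l$ assign the variable $\xi_{q(g,u),l}$, where $g$ is the preceding time of class $l$, or $0$ if there is none. If $0$ is of class $l$, assign $\xi_{0,l}$ to it. The player stops at $u$ if the assigned variable equals some $i\ge l$ for which the $i$th binary digit of $\beta_u$ is $1$. This has probability $\beta_u$. Distinct times are assigned distinct variables, so the survival process on $[0,\zeta)$ is $\prod_{u\le t}(1-\beta_u)$.

For $t<\zeta$ let $g_l(t)$ be the last time of class $l$ in $[0,t]$, or $0$ if there is none. The memory at time $t$ is the sequence $(\xi_{q(g_l(t),t),l})_{l\ge1}$, with entry $0$ when $g_l(t)=t$. From $\zeta$ on it is the zero sequence. Requirement (iii) follows from \eqref{eq:first}. The $l$th entry is nonzero with probability at most $2^{1-l}$. Hence for each $t$ the memory a.s.\ lies in the countable set of integer sequences with finitely many nonzero entries.

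\emph{The continuous part.} We draw an exponential threshold gradually, always one step ahead of $\Lambda$. Let $U$ be a standard exponential variable, and let $U_n$ be its binary expansion truncated after the $n$th nonzero digit. Then $0=U_0<U_1<\cdots$ and $U_n\to U$ a.s. The dyadic rational $U_n$ determines $n$ and all the earlier terms. The sequence can therefore be generated by a recursion $U_{n+1}=\Phi(U_n,r)$, with a new uniform variable $r$ at each step.

The device displays an independent uniform variable $r_q$ at each $q\in\Q$. Put $T_0:=0$ and $U_1:=\Phi(0,r_0)$. For $n\ge1$ put
\[
T_n:=\inf\{t<\zeta:\Lambda_t\ge U_n\},\qquad U_{n+1}:=\Phi(U_n,r_{q(T_{n-1},T_n)}).
\]
If some $T_n$ is infinite, the recursion ends and the player never stops. Otherwise she stops at $\lim T_n$. Since $\Lambda$ is continuous, $T_{n-1}<T_n$. Given $\om$, the index $q(T_{n-1},T_n)$ is determined by the variables already used and differs from their indices. The recursion thus has the intended distribution, and the probability of stopping by time $t<\zeta$ is that of $\{U\le\Lambda_t\}$, namely $1-e^{-\Lambda_t}$.

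For $T_{n-1}\le t<T_n$ the memory is the pair of dyadic rationals $U_n$ and $\Phi(U_n,r_{q(T_{n-1},t)})$, the second being omitted when $t=T_{n-1}$. The time $T_{n-1}$ can be recovered from $U_n$ and the past of $\Lambda$, so (iii) again follows from \eqref{eq:first}.
\end{proof}

\subsection{Two Examples}

The first example shows that every additional memory state enlarges the set of available randomized stopping times.

\begin{example}\rm
Let $(\F_t)$ be the completed filtration of a Brownian motion $B$, and let $T:=1+|B_1|$. For $h\ge1$ let
\[
E_h:=\{1-2^{-n_1}-\dots-2^{-n_i}:\ 0\le i<h,\ 1\le n_1<\dots<n_i\},
\]
and let $E_0:=\emptyset$. Then $E_h^{(1)}=E_{h-1}$. Fix $k\ge2$. Let $\rho$ give mass $\frac12$ to $\infty$, and fixed positive masses with sum $\frac12$ to the points of $T+E_{k-1}$. Since $T$ has no atoms, $A=T+E_{k-1}$. Thus $(C_k)$ holds and $(C_{k-1})$ fails, and $\rho$ needs exactly $k$ memory states. The direction of time matters: the reflected set $T+1-E_{k-1}$ has an empty left derivative, and two states suffice for it.
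\end{example}

The second example shows that part (c) fails without predictability.

\begin{example}\rm
Let $T$ be exponential, let $U$ be an independent uniform variable on $(0,1)$, and let $(\F_t)$ be the augmented filtration of the process $U\One_{\{T\le t\}}$. The randomized stopping time $\rho=U\delta_T+(1-U)\delta_\infty$ satisfies $(C_2)$. Suppose that it is equivalent to a rule with $k<\infty$ memory states.

The event $\{T>q\}$ is an atom of $\F_q$, so on this event $M_q$ is a.s.\ a function of the device alone. Let $\Sigma_q$ be the set of probabilities of the events that this function generates. It is deterministic and has at most $2^{k+1}$ elements.

Fix a typical $\om$ as in Section \ref{sec:lower}, and let $W:=\{\tau=T\}$. Since $m'(\{T\})=0$, the proof of Lemma \ref{lem:announce} shows that $\la(W\mid\Hc_s)\to\One_W$ as $s\uparrow T$. Hence $\la(W\mid\G_q)\to\One_W$ in $L_2$ as the rational $q$ increases to $T$. By the proof of Lemma \ref{lem:count}, $\la(W\mid\G_q)$ is a function of $M_q$. Therefore the distance from $U=\la(W)$ to $\Sigma_q$ tends to $0$. For a given $T$ at most $2^{k+1}$ numbers have this property, which contradicts the independence of $U$ and $T$.
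\end{example}

\section{Time Sets and Local Times}\label{sec:local}

We can now say exactly to which Borel sets of times the equivalence theorem of Solan, Tsirelson, and Vieille (2012) extends.

\begin{corollary}
The following conditions on a Borel set $\mathbb T\subset[0,\infty)$ are equivalent:
\begin{enumerate}
\item[(a)] $\mathbb T$ is at most countable;
\item[(b)] on every filtered space, every randomized stopping time carried by $\mathbb T\cup\{\infty\}$ is equivalent to a behavior stopping time;
\item[(c)] on every filtered space, every such randomized stopping time is equivalent to a rule with finite memory.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\mathbb T$ is countable, then $\rho^c=0$, and $A=\emptyset$ a.s.\ by Lemma \ref{lem:m} applied to the counting measure on $\mathbb T$. Thus (a) implies (b), which implies (c).

If $\mathbb T$ is uncountable, there is a Borel isomorphism $\psi:[0,1]^2\to\mathbb T$. Take $\Om=[0,1]$ with Lebesgue measure and $\F_t=\F$, and let $\rho_\om$ be the image of Lebesgue measure under $\psi(\om,\cdot)$. This measure is nonatomic and is carried by the $m$-null set $\psi(\{\om\}\times[0,1])$. Hence $(C_k)$ fails for every $k$.
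\end{proof}

We next consider the Markovian randomized stopping times of a Brownian motion $B$, in the form given by D\'ecamps, Gensbittel, and Mariotti (2024). Let $L^y$ be the local time of $B$ at $y$, let $O$ be an open interval containing the starting point, and let $\theta$ be the exit time from $O$.

\begin{corollary}\label{cor:local}
Let $\nu$ be a locally finite measure on $O$, and let $\rho$ have the survival process
\[
S_t=\One_{\{t<\theta\}}\exp\Bigl(-\int_OL^y_t\,\nu(\D y)\Bigr).
\]
If $\nu$ is absolutely continuous, then $\rho$ is equivalent to a behavior stopping time. Otherwise it is not equivalent to any rule with finite memory.
\end{corollary}

\begin{proof}
Here $\zeta=\theta$ and $A=\emptyset$. If $\nu$ is absolutely continuous, then so is $\rho^c_\om$, by the occupation times formula. Condition $(C_1)$ follows from Lemma \ref{lem:m}.

Otherwise there is a Lebesgue-null Borel set $N\subset O$ with $\nu(N)>0$. Let $Z(\om):=\{t\in(0,\infty):B_t(\om)\in N\}$. Each fixed $t$ belongs to $Z$ with probability zero, so $m(Z)=0$ a.s.\ by Fubini's theorem. On the other hand, $\D L^y$ is carried by $\{t:B_t=y\}$, and $L^y_\theta>0$ with positive probability for every $y\in O$. Hence $\rho^c(Z)>0$ with positive probability, and $(C_k)$ fails for every $k$.
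\end{proof}

\section{Finite Memory in Stopping Games}\label{sec:games}

In discrete time, the value and the equilibria of a stopping game do not depend on which of the three notions is used (Solan, Tsirelson, and Vieille, 2012). In this section we show that both statements fail in continuous time.

Let $B$ be a Brownian motion started at $1$, with its completed filtration. Let $\varphi:\mathbb R\to[0,1]$ be a Borel function that vanishes at $0$ and nowhere else. In the zero-sum game $\Gamma_\varphi$ the payoff of Player 1, who maximizes, is
\[
-\varphi(B_{\tau_1})\ \text{ if }\tau_1<\tau_2,\qquad 0\ \text{ if }\tau_2<\tau_1,\qquad-1\ \text{ if }\tau_1=\tau_2\le\infty .
\]
Player 1 thus wishes to stop at a zero of $B$ without being matched. The players randomize independently, so the expected payoff $\gamma(\rho_1,\rho_2)$ depends only on the kernels of their strategies.

\begin{theorem}\label{th:game}
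\begin{enumerate}
\item[(a)] In randomized stopping times, and hence in mixed stopping times, $\Gamma_\varphi$ has value $0$ and has an equilibrium.
\item[(b)] No rule with finite memory is optimal for Player 1. If the players are restricted to any class of rules with finite memory that contains the pure stopping times, then $\Gamma_\varphi$ has no equilibrium. This holds in particular for the continuous function $\varphi(y)=\min\{|y|,1\}$.
\item[(c)] For the discontinuous function $\varphi(y)=\One_{\{y\ne0\}}$, the game has no value in behavior stopping times. Over that class,
\[
\sup_{\rho_1}\inf_{\rho_2}\gamma(\rho_1,\rho_2)=-1,\qquad\inf_{\rho_2}\sup_{\rho_1}\gamma(\rho_1,\rho_2)=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Z$ be the zero set of $B$. By Fubini's theorem, every deterministic finite measure a.s.\ gives $Z$ mass zero.

(a) Let $\rho^*$ have the survival process $\exp(-L^0_t)$. Since $L^0$ is continuous and tends to infinity, $\rho^*$ is a.s.\ nonatomic and carried by $Z$. Thus $\gamma(\rho^*,\rho_2)=0$ for every $\rho_2$. All payoffs are nonpositive, so $(\rho^*,\rho_2)$ is an equilibrium. Since $\rho^*$ is a mixture of pure stopping times, we also obtain
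\begin{equation}\label{eq:pure}
\sup_{\sigma\text{ pure}}\gamma(\sigma,\rho_2)=0,\qquad\forall\rho_2 .
\end{equation}

(b) Suppose that $\rho_1$ obtains $0$ against every pure stopping time. Playing it against $\infty$ shows that it is a.s.\ carried by $Z$. Playing it against the stopping times at which its survival process jumps, given by (F1), shows that it is a.s.\ nonatomic. It therefore violates $(C_k)$ for every $k$, and by Theorem \ref{th:main}(a) it is not the kernel of a rule with finite memory.

In an equilibrium of the restricted game the payoff would be $0$, by \eqref{eq:pure}. The rule of Player 1 would then obtain $0$ against every pure stopping time, which we have just excluded.

(c) Let $\rho_1$ be the kernel of a behavior stopping time, and let $\zeta$ be the time at which its survival process reaches $0$. By Theorem \ref{th:main}(a) it satisfies $(C_1)$, so $\rho_1(Z\cap[0,\zeta))=0$ a.s. Let Player 2 use the pure stopping time $\zeta$. Then a.s.\ either Player 1 stops first at a time outside $Z$, or $\tau_1=\tau_2$. In both cases the payoff is $-1$. This proves the first equality, and the second follows from \eqref{eq:pure}.
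\end{proof}

\end{document}
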